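# CORAD: COncave Relaxation for Adaptive Design, and the computational limits of myopic and non-myopic design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle methods for Bayesian experimental design maximize a contrastive bound on the expected information gain (EIG) by stochastic gradient, with no control on the distance to the global optimum. We determine how close an efficient method can get when the measurement is linear in a high-dimensional design, the noise is Gaussian and the belief is arbitrary. A new procedure, named CORAD, maximizes a concave contrastive criterion and rounds the solution. It loses at most $\log(1+I^*)+3/2$ nats against the optimal EIG $I^*$, in every dimension. Reducing this loss by more than a constant is NP-hard. Used myopically for $K$ experiments, CORAD obtains a fraction $1-(1-1/c_K)^K$ of the value of the best non-myopic policy, up to logarithmic terms, where $c_K=2((3/2)^K-1)$. Guaranteeing a fraction above $K/c_K$ is NP-hard. The two fractions are equivalent as $K$ grows, so efficient planning has asymptotically no worst-case advantage over myopic design.

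## 1 Introduction

An experimental design specifies how the next measurement is taken. In many instruments it is a long vector $\xi$, such as the weights of an antenna array or the waveform sent into a linear system. Bayesian optimal experimental design (BOED) chooses $\xi$ to maximize the expected information gain (EIG) about a parameter $\theta$, updates the belief on $\theta$, and repeats. The PASOA procedure of Iollo et al. (2024) represents this belief by particles and maximizes a contrastive lower bound on the EIG by stochastic gradient.

That work leaves two questions about the optimization. Its consistency result assumes that the optimizer returns a near-global maximizer of a non-concave function. Its conclusion also suggests that, in high-dimensional design spaces, a myopic method should suffer less than a method that plans ahead.

We address both questions for measurements that are linear in the design, with no assumption on the shape of the belief. For one experiment, the smallest loss achievable in polynomial time is $\log I^*+O(1)$, and it is attained by stochastic gradient on a modified contrastive criterion. The relative loss therefore vanishes as the information grows. Planning behaves differently: with only two adaptive experiments, it is NP-hard to guarantee more than $80\%$ of the optimum, however large the information. For $K$ experiments, the best efficient guarantee is $(1+o(1))\frac K2(\frac23)^K$, and a myopic policy attains it.

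## 2 Related work

Contrastive bounds were introduced in BOED by Foster et al. (2020) and used to train non-myopic policies by Foster et al. (2021) and Blau et al. (2022). For linear measurements and non-Gaussian priors, Chang et al. (2009), Carson et al. (2012) and Braun et al. (2015) give optimality conditions, local methods or results for specific priors. The EIG is concave in the Gram matrix of the design (Xiao et al., 2011), but dropping the rank constraint on that matrix replaces one measurement by $d$ of them. Payaró and Palomar (2009) prove NP-hardness of a minimum-distance surrogate. Recent work treats convex relaxations under Gaussian priors (Mäkinen et al., 2026) and certificates based on functional inequalities (Doumbouya et al., 2026). Guarantees for myopic design depend on a separability parameter of the noise in Chen et al. (2015), and concern linear regression in Mussmann (2026). We know of no earlier determination of the additive loss, or of the approximability of planning, for arbitrary beliefs.

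Several of our tools come from other areas. Lifting and Gaussian rounding follow Goemans and Williamson (1995). Our kernel is a smooth version of the one used in fractal projection theorems, and Lemma 2 is an entropy counterpart of Lemma 2.3 of Falconer (2019). The first hardness proof builds on the $1/n$ decay of projection lengths of random Cantor sets (Peres and Solomyak, 2002; Zhang, 2018; Chang et al., 2025). What we add is a Cantor set that escapes this decay exactly when it is built from a satisfiable instance. Geometric growth of information over adaptive rounds appears in Price and Woodruff (2013) for sparse recovery. The second hardness proof uses the linear encoding of label cover of Arora et al. (1997), and a testing argument in the style of Arias-Castro et al. (2013).

## 3 Sequential design with linear measurements

A design is a vector $\xi$ in the Euclidean unit ball of $\mathbb R^d$, and the observation is
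$$y=\langle\xi,\theta\rangle+z,\qquad z\sim\mathcal N(0,1).$$
The belief $p$ on $\theta\in\mathbb R^d$ is any law with a finite second moment. Since $p$ is arbitrary, $\theta$ may be a nonlinear function of the physical parameters. Rescaling $\theta$ covers any noise level and any centered ellipsoidal design set. Logarithms are natural. We write $h$ for differential entropy, $\mathrm{Ent}$ for discrete entropy and $\mathbb I$ for mutual information.

**Expected information gain.** A batch of $q$ designs is a $q\times d$ matrix $A$ with rows in the unit ball. With $z\sim\mathcal N(0,\mathrm{Id}_q)$, its EIG is
$$I(A;p)=h(A\theta+z)-\tfrac q2\log(2\pi e).$$
Its maximum is denoted by $I^*(p)$, and $p$ is omitted when clear. The EIG is concave in $p$.

**Contrastive bound.** Let $\hat p$ be the empirical measure of i.i.d. draws $\theta_0,\dots,\theta_L$ from $p$. By exchangeability, the prior contrastive estimation bound used in PASOA is
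$$I_L(A)=\mathbb E\log\frac{p(y\mid\theta_0,A)}{\frac1{L+1}\sum_{\ell=0}^Lp(y\mid\theta_\ell,A)}=\mathbb E\,I(A;\hat p)\le I(A),\tag{1}$$
where $y$ is generated from $\theta_0$. Its maximum is $I_L^*$, and we set $I_\infty=I$.

**Sequential design.** A policy $\pi$ chooses each $\xi_k$ from the past data $D_{k-1}=(\xi_i,y_i)_{i<k}$. Its value over $K$ experiments is
$$V(\pi;p)=\mathbb I(\theta;D_K)=\sum_{k=1}^K\mathbb E\,I\big(\xi_k;p(\cdot\mid D_{k-1})\big).$$
The optimal non-myopic value is $V_K=\sup_\pi V(\pi;p)$. Conditioning on the random seed shows that deterministic policies suffice in this supremum.

**Particle beliefs.** Complexity statements concern beliefs given as $N$ weighted particles, whose posteriors are obtained by reweighting. Hardness is under randomized reductions, so it excludes polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For uniform weights, the value of a policy is $\log N$ minus the expected entropy of the final weights. It can thus be estimated to any constant accuracy from $O(\log^2N)$ simulated runs. Hardness of approximating the optimal value therefore implies hardness of producing a good design or policy.

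## 4 Concave contrastive relaxation and its optimization

We replace the design by a positive semidefinite matrix $X$, and the likelihood ratio in (1) by a heavy-tailed kernel:
$$k_X(\Delta)=\big(1+\tfrac12\Delta^\top X\Delta\big)^{-q/2},\qquad F(X;p)=-\mathbb E_{\theta\sim p}\log\mathbb E_{\theta'\sim p}\,k_X(\theta-\theta').$$
The contrastive version is $F_L(X)=\mathbb E F(X;\hat p)=\mathbb E f(X)$, where
$$f(X)=-\log\frac1{L+1}\sum_{\ell=0}^Lk_X(\theta_0-\theta_\ell).$$
For $L=\infty$ the average is replaced by an expectation under $p$, which is a finite sum for a particle belief.

The map $X\mapsto\log k_X(\Delta)$ is convex, and mixtures of log-convex functions are log-convex. Hence $f$, $F$ and $F_L$ are concave. They are also nonnegative and nondecreasing in $X$, and
$$F(tX;p)\ge F(X;p)-\tfrac q2\log(1/t)\qquad(0<t\le1).\tag{2}$$

> **Algorithm 1 (CORAD).**
> 1. Let $\mathcal X=\{X\succeq\mathrm{Id}/(10d):\operatorname{tr}X=11/10\}$, $T=6400d^2$ and $\gamma=\sqrt2/(400qd^2)$. Choose $X_1\in\mathcal X$.
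> 2. For $t=1,\dots,T$, draw fresh samples from $p$ and let $X_{t+1}$ be the Frobenius projection of $X_t+\gamma\nabla f(X_t)$ onto $\mathcal X$.
> 3. Draw $g_1,\dots,g_q$ independently from $\mathcal N(0,\bar X)$, where $\bar X=T^{-1}\sum_{t\le T}X_t$.
> 4. Return the matrix $\hat A$ with rows $g_j/\max(1,|g_j|)$.

An iteration costs one eigendecomposition and $O(Ld^2)$ operations, or $O(Nd^2)$ when $L=\infty$. The number of iterations does not depend on the belief or the noise level. The algorithm takes the same samples as the design step of PASOA and can replace that step in this model.

## 5 Global optimality properties

All proofs are in the Appendix.

**Optimization of one design step.**

**Proposition 1 (Global guarantee).** *For every belief $p$, every $q\ge1$ and every $L\in\mathbb N\cup\{\infty\}$, Algorithm 1 satisfies*
$$\mathbb E\,I(\hat A)\ \ge\ \mathbb E\,I_L(\hat A)\ \ge\ I_L^*-\log(1+I_L^*)-q-\tfrac12.$$

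For one experiment and $N$ particles, the loss with $L=\infty$ is at most $\log(1+\log N)+3/2$. The logarithm arises because the kernel just fails to be integrable in dimension $q$. The next result shows that no other efficient method avoids it.

**Proposition 2 (Optimality of the loss).** *There is an absolute constant $C$ such that, for $q=1$ and uniform beliefs on $N$ particles, it is NP-hard to distinguish*
$$I^*\ge\log N-C\qquad\text{from}\qquad I^*\le\log N-\log\log N+C.$$
*The same holds for $I_L^*$ with $L=N$.*

Thus no polynomial-time method guarantees $I^*-\log(1+I^*)+2C+2$ on all beliefs with large $I^*$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, the optimization tolerance in assumption (A3) of Iollo et al. (2024) cannot be bounded uniformly over models by an efficient optimizer.

**Myopic and non-myopic policies.** The myopic CORAD policy applies Algorithm 1, with $q=1$ and $L=\infty$, to each successive posterior. Let
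$$c_K=1+\tfrac32+\dots+(\tfrac32)^{K-1}=2\big((\tfrac32)^K-1\big).$$

**Proposition 3 (Myopic guarantee).** *For every belief and every $K$, the value of the myopic CORAD policy is at least*
$$\big(1-(1-1/c_K)^K\big)V_K-K\big(4\log(1+V_K)+8\big).$$

The base $3/2$ has a simple origin. A policy that has gained $J$ nats has about $e^J$ possible next designs. One design can serve all of them at once with a loss of $e^{J/2}$ in amplitude, which costs $J/2$ nats.

**Proposition 4 (Hardness of planning).** *Fix $K\ge2$ and $\varepsilon>0$. Given a uniform belief on $N$ particles and a number $n=\Theta(\log N)$, it is NP-hard to distinguish*
$$V_K\ge(c_K-\varepsilon)n\qquad\text{from}\qquad V_K\le(K+\varepsilon)n.$$

Let $\alpha_K$ be the supremum of the $\alpha$ for which some polynomial-time policy obtains $\alpha V_K-o(V_K)$, uniformly over particle beliefs, as $V_K\to\infty$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
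$$1-(1-1/c_K)^K\ \le\ \alpha_K\ \le\ K/c_K.\tag{3}$$
The ratio of the two sides is at least $1-(K-1)/(2c_K)$, which tends to $1$ exponentially fast.

| $K$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Guaranteed by myopic CORAD | 1 | 0.640 | 0.326 | 0.085 |
| Limit for any efficient planner | 1 | 0.800 | 0.379 | 0.088 |

## 6 Conclusion

For linear Gaussian measurements and arbitrary beliefs, one design step can be optimized globally to within $\log I^*+O(1)$ nats, and no more accurately in polynomial time. Planning can gain a factor exponential in the horizon, but in the worst case almost none of this gain is efficiently accessible.

These results have limits. Proposition 1 is informative only above about three nats, and Proposition 3 concerns large gains. The two sides of (3) differ at each fixed $K\ge2$. The hardness results do not exclude useful planning in specific models. Models that are nonlinear in the design, including the two benchmarks of PASOA, are not covered, and CORAD has not been tested numerically.

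# Appendix: Proofs of main and intermediate results

## A Global guarantee

**Lemma 1 (Rounding).** *Let $X\succeq0$ with $\operatorname{tr}X\le11/10$, and obtain $\hat A$ from $X$ by steps 3–4 of Algorithm 1. For every $p$,*
$$\mathbb E\,I(\hat A;p)\ge F(X;p)-0.36q.$$

*Proof.* Let $G$ have rows $g_j$, and let $p_G$ be the density of $G\theta+z$ given $G$. Jensen's inequality in $z$ gives $h(G\theta+z)\ge-\mathbb E_\theta\log\mathbb E_z\,p_G(G\theta+z)$. This is the standard pairwise bound (see Kolchinsky and Tracey, 2017)
$$I(G)\ge-\mathbb E_\theta\log\mathbb E_{\theta'}e^{-|G(\theta-\theta')|^2/4}-\tfrac q2\log(e/2).$$
Since $\mathbb E_Ge^{-|G\Delta|^2/4}=k_X(\Delta)$, Jensen's inequality in $G$ yields $\mathbb EI(G)\ge F(X)-\frac q2\log(e/2)$.

Write $G=\Lambda\hat A$ with $\Lambda=\operatorname{diag}(\max(1,|g_j|))$. Adding independent noise increases entropy, so
$$h(G\theta+z)=h(\hat A\theta+\Lambda^{-1}z)+\log\det\Lambda\le h(\hat A\theta+z)+\log\det\Lambda.$$
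Finally, $\log\max(1,t)\le t^2/(2e)$ gives $\mathbb E\log\det\Lambda\le1.1q/(2e)$. The two losses sum to less than $0.36q$. ∎

**Lemma 2 (Value at a design).** *For every $A$ and $p$, with $I=I(A;p)$,*
$$F(A^\top A/q;p)\ge I-\log(1+I)-0.55q-0.43.$$

*Proof.* We may assume $I>0$. Put $w=A\theta$, $w'=A\theta'$ and $k(w)=(1+|w|^2/(2q))^{-q/2}$. The left side is $F=-\mathbb E_w\log\mathbb E_{w'}k(w-w')$.

By Stirling's bound, the unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}/\sqrt\pi$. Hence $\{k>t\}$ has volume at most $(4\pi e)^{q/2}/(t\sqrt\pi)$. For $\beta>1$, integrating against $\beta t^{\beta-1}dt$ on $(0,1)$ gives
$$Z:=\int k^\beta\le\frac{(4\pi e)^{q/2}}{\sqrt\pi}\,\frac\beta{\beta-1}.$$
Let $r(y)=\mathbb E_{w'}k(y-w')^\beta$. As $r/Z$ is a density, Gibbs' inequality gives $h(w+z)\le\log Z-\mathbb E\log r(w+z)$.

For fixed $\Delta$, concavity of the logarithm and $\mathbb E|\Delta+z|^2=|\Delta|^2+q$ give
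$$\mathbb E_z\log\frac{k(\Delta+z)}{k(\Delta)}\ge-\tfrac q2\log\tfrac32.$$
Apply Jensen's inequality under the law of $w'$ tilted by $k(w-w')^\beta$. It follows that $\mathbb E_z\log r(w+z)\ge\log r(w)-\frac{\beta q}2\log\frac32$. Also $r(w)\ge(\mathbb E_{w'}k(w-w'))^\beta$. Together these give
$$I\le\beta\big(F+\tfrac q2\log\tfrac32\big)+\tfrac q2\log2+\log\frac\beta{\beta-1}-\tfrac12\log\pi.$$
Choose $\beta=1+1/I$, so that $I/\beta=I-1/\beta$. Then
$$F\ge I-\tfrac q2\log\tfrac32-\tfrac1\beta\Big[1-\tfrac12\log\pi+\tfrac q2\log2+\log(1+I)\Big].$$
The bracket is positive, so $1/\beta$ can be replaced by $1$. It remains to note that $\frac12\log3<0.55$ and $1-\frac12\log\pi<0.43$. ∎

**Proof of Proposition 1.** The gradient $\nabla f(X)$ is a convex combination of matrices
$$\frac q4\,\frac{\Delta\Delta^\top}{1+\Delta^\top X\Delta/2}.$$
On $\mathcal X$ its Frobenius norm is at most $5qd$, and $\mathcal X$ has diameter at most $\sqrt2$. For a maximizer $X^*$ of $F_L$ on $\mathcal X$,
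$$\|X_{t+1}-X^*\|^2\le\|X_t-X^*\|^2-2\gamma\langle\nabla f(X_t),X^*-X_t\rangle+\gamma^2(5qd)^2.$$
Summing over $t$ and using concavity gives
$$F_L(X^*)-\mathbb EF_L(\bar X)\le\frac1{\gamma T}+\frac{\gamma(5qd)^2}2<0.09q.$$

Let $A$ maximize $I_L$. Since $\operatorname{tr}(A^\top A/q)\le1$, some element of $\mathcal X$ dominates $A^\top A/q$. Apply Lemma 2 to $\hat p$ and average, using (1) and concavity of the logarithm. This gives
$$F_L(X^*)\ge I_L^*-\log(1+I_L^*)-0.55q-0.43.$$
Lemma 1, averaged over an independent $\hat p$, gives $\mathbb EI_L(\hat A)\ge\mathbb EF_L(\bar X)-0.36q$. Adding the three losses concludes the proof. ∎

## B Optimality of the loss

We use the following consequence of the $19/20$ hardness of set splitting on satisfiable instances (Guruswami, 2004). Given a list of $S$ three-element sets, it is NP-hard to distinguish two cases:

- **Yes:** some $\pm1$ coloring of the elements leaves no triple monochromatic.
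- **No:** every coloring leaves at least a fraction $1/21$ of the triples monochromatic.

Let $w_i\ge1/(3S)$ be the probability that a random element of a random triple is $i$. We use one coordinate per element, an extra coordinate $0$, and the design set
$$\mathcal E=\Big\{\xi:\ \xi_0^2+\sum_iw_i\xi_i^2\le2\Big\}.$$
A diagonal change of variables turns $\mathcal E$ into the unit ball.

**A random Cantor set.** A *split* is a random list of six pairs $(v_r,\ell_r)$, drawn as follows. Choose a random triple in random order $(i,j,k)$. For each $s=\pm1$, draw an independent uniform $t_s\in[-\frac14,\frac14]$, and cut $[-\frac12,\frac12]$ at $t_s\pm\frac18$. Each of the three pieces, with midpoint $c$ and half-length $\ell$, contributes the pair
$$\big(\tfrac s2e_i+c(e_i+e_j+e_k),\ \ell\big).$$
Thus $\sum_r\ell_r=1$, $\frac1{16}\le\ell_r\le\frac5{16}$ and $|v_r|\le1.37$.

Let $\mathcal T_0=\{(0,1)\}$. From a split and six independent copies of $\mathcal T_n$, form the list
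$$\mathcal T_{n+1}=\{(v_r+\ell_rv,\ \ell_r\ell):\ r\le6,\ (v,\ell)\in\mathcal T_n^{(r)}\}.$$
In $\mathcal T_n$ we have $\sum\ell=1$, $\ell\ge16^{-n}$ and $|v|\le2$. Define
$$C_n(\xi)=\bigcup_{(v,\ell)\in\mathcal T_n}\big[\langle\xi,v\rangle-4\ell,\ \langle\xi,v\rangle+4\ell\big].$$
Its length $|C_n(\xi)|$ is at most $8$.

**Lemma 3 (Short projections).** *There is an absolute constant $C_0$ such that, in the No case, $\mathbb E|C_n(\xi)|\le C_0/(n+2)$ for all $\xi\in\mathcal E$ and all $n$.*

*Proof.* Let $\rho_n(t)=\mathbb P(t\in C_n(\xi))$, $m_n=\int\rho_n$ and $b_n=\int(1+|t|)\rho_n(t)\,dt$. For the first split, put $\alpha=\xi_i$ and $\beta=\xi_i+\xi_j+\xi_k$. Then $\mathbb E|\alpha|\le\sqrt2$ and $\mathbb E|\beta|\le3\sqrt2$.

The set $C_{n+1}(\xi)$ is the union of the six sets $\langle\xi,v_r\rangle+\ell_rC_n^{(r)}(\xi)$, and $|\langle\xi,v_r\rangle|\le(|\alpha|+|\beta|)/2$. Summing over these sets gives $m_{n+1}\le m_n$ and
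$$b_{n+1}\le4m_n+\tfrac5{16}b_n.\tag{4}$$

We now bound their overlap from below. Color each element by the sign of its coordinate in $\xi$, and let $B=189$. By Markov's inequality, the triple is monochromatic with $|\beta|\le B$ with probability at least $\frac1{21}-\frac1{42}$. Given the triple, its first element has the smallest magnitude with probability at least $\frac13$. Therefore
$$\mathbb P\big(3|\alpha|\le|\beta|\le B\big)\ge\tfrac1{126}.$$

Condition on an ordered triple in this event. The two middle pieces give independent sets with scale $1/8$ and centers $s\alpha/2+t_s\beta$. The law of each center dominates one third of the uniform law $\mu$ on $[-|\beta|/12,|\beta|/12]$, where $\mu=\delta_0$ if $\beta=0$. The expected length of their intersection is thus at least $\frac19\int\psi^2$, with
$$\psi(t)=\int\rho_n(8(t-c))\,\mu(dc).$$
We have $\int\psi=m_n/8$ and $\int|t|\psi\le Bb_n/8$. So at least half of the mass of $\psi$ lies in $|t|\le2Bb_n/m_n$. By Cauchy–Schwarz, $\int\psi^2\ge m_n^3/(1024Bb_n)$. Hence, for an absolute $\kappa\in(0,1)$,
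$$m_{n+1}\le m_n-\kappa m_n^3/b_n.\tag{5}$$

Take $C_0=36/\kappa$. We show by induction that $m_n\le C_0/(n+2)$ and $b_n\le16C_0/(n+2)$, starting from $m_0=8$ and $b_0=24$. By (4), $b_{n+1}\le9C_0/(n+2)\le16C_0/(n+3)$. If $m_n\le C_0/(n+3)$, the same holds for $m_{n+1}$. Otherwise the decrement in (5) is at least
$$\frac94\,\frac{C_0(n+2)}{(n+3)^3}\ge\frac{C_0}{n+2}-\frac{C_0}{n+3}.\qquad∎$$

**Proof of Proposition 2.** Let $n=\lceil\log S\rceil$ and $\eta=16^{-n}$. Draw independent copies $\mathcal T_n^\omega$ for $\omega=1,\dots,S^2$. For each $(v,\ell)\in\mathcal T_n^\omega$, create the particles
$$\eta^{-1}(v+2\omega e_0)+je_0,\qquad j=0,\dots,\lfloor\ell/\eta\rfloor-1.$$
Round them to rationals so that no projection on a design of $\mathcal E$ moves by more than $1/4$. Their number satisfies $S^2/(2\eta)\le N\le S^2/\eta$. So $N$ is polynomial in $S$, and $\log N=\Theta(n)$.

*Yes case.* Let $\xi$ be a proper coloring, with $\xi_0=1$. Then $\xi\in\mathcal E$ and $|\alpha|=|\beta|=1$ in every split. By induction, the intervals $[\langle\xi,v\rangle-\ell,\langle\xi,v\rangle+\ell]$ of each $\mathcal T_n^\omega$ tile $[-1,1]$. The projected particles are therefore $1$-separated before rounding and $\frac12$-separated after it. The pairwise bound in the proof of Lemma 1 gives
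$$I(\xi)\ge\log N-\log\sum_{j\in\mathbb Z}e^{-j^2/16}-\tfrac12\log(e/2).$$

*No case.* The set $\mathcal E$ has dimension at most $3S+1$ and radius at most $\sqrt{6S}$. It contains an $\eta/2$-net of size $e^{O(S\log S)}$. At each net point $\xi'$, Lemma 3 and Hoeffding's inequality give
$$\sum_\omega|C_n^\omega(\xi')|\le(C_0+1)S^2/n,\tag{6}$$
except with probability $e^{-S^2/(32n^2)}$. With probability $1-o(1)$, (6) holds on the whole net.

Take any $\xi\in\mathcal E$ and a nearest net point $\xi'$. Consider the interval of radius $1$ around the projection on $\xi$ of a particle created from $(v,\ell)\in\mathcal T_n^\omega$. Multiply it by $\eta$ and translate it by $-2\omega\xi_0$. The result lies within distance $\sqrt2\ell+\eta/4+2\eta\le4\ell$ of $\langle\xi',v\rangle$, hence inside $C_n^\omega(\xi')$.

By (6), the projected particles therefore meet at most $2(C_0+1)N/n$ of the cells $[j,j+1)$, $j\in\mathbb Z$. Given its cell, the projection has variance at most $1/4$. Consequently
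$$I(\xi)\le\log\frac{2(C_0+1)N}n+\tfrac12\log\tfrac54\le\log N-\log\log N+O(1).$$

*Contrastive bound.* For a uniform belief, $p(y\mid\theta_0)\le Np(y)$. Jensen's inequality gives
$$0\le I-I_L=\mathbb E\log\frac{\sum_\ell p(y\mid\theta_\ell)}{(L+1)p(y)}\le\log\frac{N+L}{L+1},$$
which is at most $\log2$ for $L=N$. ∎

## C Myopic guarantee

In this section $q=1$. We use the strong functional representation lemma (Li and El Gamal, 2018, Theorem 1), converted to nats. If $J=\mathbb I(\theta;D)<\infty$, then $D$ can be represented as a function of $(\theta,W)$, where $W$ is independent of $\theta$ and
$$\mathrm{Ent}(D\mid W)\le J+\log(1+J)+3.2.$$

**Lemma 4 (Pooling designs).** *Let $J=\mathbb I(\theta;D)<\infty$, let $\xi(D)$ be a design, and let $\Gamma=\mathbb E\,I(\xi(D);p(\cdot\mid D))$. Then*
$$\Gamma\le I^*(p)+\tfrac12J+\log(1+\Gamma)+\tfrac32\log(1+J)+6.2.$$

*Proof.* Take $W$ as above and put $r=\mathrm{Ent}(D\mid W)-J$. The chain rule gives $r=\mathbb I(\theta;W\mid D)$. Let $y$ be observed at $\xi(D)$ with fresh noise, and let $\Gamma'=\mathbb I(\theta;y\mid D,W)$. Then $\Gamma'\ge\Gamma-r$ by the chain rule, and $\Gamma'\le\Gamma$ because conditioning reduces the entropy of $y$.

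Fix a value of $W$. The variable $D$ then takes countably many values, with probabilities $\lambda_a$, designs $\xi_a$ and conditional beliefs $p_a$. By independence, $p=\sum_a\lambda_ap_a$. Round the matrix $X=\sum_a\lambda_a\xi_a\xi_a^\top$, whose trace is at most $1$. Concavity of the EIG in the belief, Lemma 1, the inequality $X\succeq\lambda_a\xi_a\xi_a^\top$ and (2) give
$$I^*(p)\ge\sum_a\lambda_aF(X;p_a)-0.36\ge\sum_a\lambda_a\Big[F(\xi_a\xi_a^\top;p_a)-\tfrac12\log\tfrac1{\lambda_a}\Big]-0.36.$$
Apply Lemma 2 to each term and average over $W$ to obtain
$$I^*(p)\ge\Gamma'-\log(1+\Gamma')-\tfrac12(J+r)-1.34.$$
The bounds on $\Gamma'$ and $r$ give the claim. ∎

**Proof of Proposition 3.** Fix a deterministic $K$-step policy $\pi$. Under any belief $p'$, let $v=V(\pi;p')$, and let $J_k$ be the information gained in its first $k$ steps. Lemma 4 gives
$$J_{k+1}\le\tfrac32J_k+I^*(p')+2.5\log(1+v)+6.2.$$
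Iterating from $J_0=0$ yields $I^*(p')\ge v/c_K-2.5\log(1+v)-6.2$.

The function $t-\log(1+t)$ is increasing, so Proposition 1 remains true with $\min(I^*(p'),v)$ in place of $I^*(p')$. The expected gain of one CORAD step under $p'$ is therefore at least
$$v/c_K-3.5\log(1+v)-7.7.\tag{7}$$

Let $D_k$ be the data of the myopic policy, $G_k=\mathbb I(\theta;D_k)$ and $V=V(\pi;p)$. Let $D^\pi$ be the data from a separate run of $\pi$ with the same $\theta$ and fresh noise. For $v_k=V(\pi;p(\cdot\mid D_k))$, we have $\mathbb Ev_k=\mathbb I(\theta;D^\pi\mid D_k)$. The two data sets are independent given $\theta$, so $V-G_k\le\mathbb Ev_k\le V$. Averaging (7) gives
$$V-G_{k+1}\le(1-1/c_K)(V-G_k)+4\log(1+V)+8.$$
Iterate $K$ times and let $V$ approach $V_K$. ∎

## D Hardness of planning

A label cover instance is a bipartite graph with a map $\phi_e$, possibly partial, on each edge $e=(s,t)$. The edge is satisfied when $\phi_e$ sends the label of $s$ to the label of $t$. Dinur and Steurer (2014) prove that, for every constant $c$ and instances whose size and alphabet size are at most $S$, it is NP-hard to distinguish two cases:

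- **Yes:** some labeling satisfies all edges.
- **No:** every labeling satisfies at most a fraction $(\log S)^{-c}$ of the edges.

We take $c=6$. Limits below are as $S\to\infty$ with $K$ and $\varepsilon$ fixed, uniformly over policies.

Consider vectors $\zeta$ with a coordinate $\zeta_0$ and one coordinate for each of the at most $S^2$ pairs (vertex, label). Let $\mathcal H$ be the subspace defined by
$$\sum_{b'}\zeta_{t,b'}=\zeta_0,\qquad\sum_{a:\phi_e(a)=b}\zeta_{s,a}=\zeta_{t,b}\qquad\text{for all edges }e=(s,t)\text{ and labels }b.$$
Let $w_s$ be the fraction of edges incident to a vertex $s$, so that $\sum_sw_s=2$. A random *mask* $\mathcal M$ contains each pair $(s,a)$ independently with probability $w_s/\log S$.

**Lemma 5 (Masking a subspace).** *In the No case, fix a subspace $\mathcal L\subseteq\mathcal H$ of dimension at most $K$. Except with probability $(S^2+1)^Ke^{-2\log^2S}$,*
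$$|\zeta_0|\le KS^2\max_{j\in\mathcal M}|\zeta_j|\qquad\text{for all }\zeta\in\mathcal L.\tag{8}$$

*Proof.* First fix $\zeta\in\mathcal H$ with $\zeta_0=1$. Call a pair heavy if its coordinate has magnitude at least $S^{-2}$, and let $n_s$ be the number of heavy pairs at $s$. On each edge, some $b$ has $|\zeta_{t,b}|\ge1/S$, and then some $(s,a)$ with $\phi_e(a)=b$ is heavy. Choosing heavy labels at random thus satisfies an expected fraction of edges of at least
$$\mathbb E_e\frac1{n_sn_t}\ge\frac4{(\mathbb E_e[n_s+n_t])^2}.$$
Hence $\sum_sw_sn_s\ge2\log^3S$, and the mask misses all heavy pairs with probability at most $e^{-2\log^2S}$.

For each set $U$ of at most $K$ pairs, fix a vector $\zeta^U\in\mathcal L$ with $\zeta^U_0=1$ and $\max_{j\in U}|\zeta^U_j|<1/(KS^2)$, if one exists. Suppose that (8) fails. Among the functionals $\zeta\mapsto\zeta_j$ on $\mathcal L$ with $j\in\mathcal M$, choose a basis $U$ of their span with maximal volume (a barycentric spanner; Awerbuch and Kleinberg, 2008). By Cramer's rule, each of these functionals is a combination of the basis with coefficients in $[-1,1]$. The failure of (8) shows that $\zeta^U$ exists, and then $|\zeta^U_j|<S^{-2}$ for all $j\in\mathcal M$. So the mask misses all heavy pairs of $\zeta^U$. A union bound over $U$ concludes the proof. ∎

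For a deterministic policy, let $A(y)$ be the matrix of the designs chosen along $y\in\mathbb R^K$. Given $\theta$, the density of $y$ is $\varphi(y-A(y)\theta)$, where $\varphi\le1$ is the standard Gaussian density on $\mathbb R^K$.

**Lemma 6 (Hidden shifts).** *Fix a deterministic policy and a covariance $\Sigma$. Let $P_\mu$ be the law of $y$ when $\theta\sim\mathcal N(\mu,\Sigma)$. With $0/0=0$, define*
$$\nu_A(v)=\sup_{\zeta\in\operatorname{rowspan}A}\frac{|\langle\zeta,v\rangle|}{\sqrt{\zeta^\top\Sigma\zeta}}.$$
*For every $\delta>0$, $\ \mathrm{TV}(P_\mu,P_{\mu+v})\le\delta+P_\mu\big(\nu_{A(y)}(v)>\delta\big)$.*

*Proof.* The law of $y_k$ given the past is the same Gaussian as for the fixed matrix $A=A(y)$. Shifting $\mu$ by $v$ preserves its variance and moves its mean by an amount that depends on $y$ only through $A$. The $K$ conditional Kullback–Leibler divergences therefore sum to their fixed-design value,
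$$\tfrac12(Av)^\top(\mathrm{Id}+A\Sigma A^\top)^{-1}Av\le\tfrac12\nu_A(v)^2.$$
Modify the policy to play $0$ from the first step at which $\nu$ would exceed $\delta$. By the chain rule and Pinsker's inequality, the two modified laws are within $\delta/2$ in total variation. On the set $\{\nu_{A(y)}(v)\le\delta\}$, their densities coincide with the original ones. ∎

**Proof of Proposition 4.** Let $M=S^b$, where $b>7K/\varepsilon$ is a fixed multiple of $2^K$. Put
$$n=\log M,\qquad\sigma=S^4M,\qquad M_k=M^{(3/2)^{k-1}},\qquad d_k=M_1\cdots M_{k-1}.$$
Then $M_k=M\sqrt{d_k}$ and $\sum_{k\le K}\log M_k=c_Kn$.

*The belief.* Draw a mask and independent uniform keys $u_k\in\{1,\dots,M_k\}$. Define a law $P$ on vectors $\theta=(\theta^1,\dots,\theta^K)$ as follows.

- The first block is $\theta^1=\Pi\big(Su_1e_0+\sigma\sum_{j\in\mathcal M}g_je_j\big)$, where $\Pi$ is the orthogonal projection on $\mathcal H$ and the $g_j$ are independent standard Gaussians.
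- For $k\ge2$, the block $\theta^k$ has $d_k$ coordinates, indexed by the possible values of the first $k-1$ keys. The coordinate $i_k=(u_1,\dots,u_{k-1})$ equals $Su_k$. All others are independent $\mathcal N(0,\sigma^2)$.

The dimension is polynomial in $S$. There is also a polynomial $R$ such that $P(|\theta|>R)\le e^{-S}$. The reduction draws the same number of independent particles from $P(\cdot\mid u)$ for each key vector $u$, and rounds them to inverse-polynomial precision. Their total number $N$ is a sufficiently large polynomial in $S$. Let $p_N$ be the resulting uniform belief.

*Yes case.* The indicator $\zeta^*$ of a satisfying labeling, with $\zeta_0^*=1$, lies in $\mathcal H$. The mask meets its support with probability at most $2/\log S$. By Markov's inequality, with probability $1-o(1)$ this happens for only an $o(1)$ fraction of the particles.

For every other particle, the design $\zeta^*/|\zeta^*|$ returns $Su_1/|\zeta^*|+z$, up to rounding. Since $|\zeta^*|\le\sqrt{S+1}$, this identifies $u_1$ with probability $1-o(1)$. Measuring coordinate $i_2$ then identifies $u_2$, and so on. Fano's inequality gives $V_K\ge(1-o(1))c_Kn$.

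*No case.* Fix a deterministic policy. Define a reference law $Q$ by deleting the term $Su_1e_0$ and drawing every coordinate of $\theta^2,\dots,\theta^K$ independently from $\mathcal N(0,\sigma^2)$. Under $Q$, the keys are independent of $(\theta,y)$. Let $\mathcal B=[-S^2\sigma,S^2\sigma]^K$. We show that $y\in\mathcal B$ with probability $1-o(1)$, successively under $Q$, $P$ and $p_N$.

*Step 1: under $Q$.* We have $|\theta^1|=O_{\mathbb P}(S\sigma)$. Apply Gram–Schmidt to the parts of the successive designs that lie in blocks $2,\dots,K$. Each new direction is determined by $\theta^1$, the past noises and the coordinates of $\theta$ along the earlier directions. These coordinates are therefore independent $\mathcal N(0,\sigma^2)$, and there are at most $K$ of them. Hence $y_k=O_{\mathbb P}(S\sigma)$ and $Q(y\in\mathcal B)=1-o(1)$.

*Step 2: under $P$.* Let $\mathcal L(y)$ be the image under $\Pi$ of the span of the first blocks of the designs. The density of $y$ given the mask is at most $1$. Applying Lemma 5 for each fixed $y$ gives
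$$Q\big(y\in\mathcal B,\ \text{(8) fails for }\mathcal L(y)\big)\le\operatorname{vol}(\mathcal B)\,(S^2+1)^Ke^{-2\log^2S}=o(1).\tag{9}$$

Under $Q$, condition on the mask, the keys and the values $\theta^k_{i_k}$ for $k\ge2$. Then $\theta$ is Gaussian with a covariance $\Sigma$ given by
$$\zeta^\top\Sigma\zeta=\sigma^2\sum_{j\in\mathcal M}(\Pi\zeta^1)_j^2+\sigma^2\sum_{k\ge2}\big(|\zeta^k|^2-(\zeta^k_{i_k})^2\big).$$
Shifting this Gaussian by
$$v=Su_1\Pi e_0+\sum_{k\ge2}(Su_k-\theta^k_{i_k})\,e_{i_k}$$
gives exactly $P(\cdot\mid\mathcal M,u)$. We bound $\nu=\nu_{A(y)}$ on each term of $v$, under $Q$.

By (9) and Step 1, with probability $1-o(1)$,
$$\nu(Su_1\Pi e_0)\le SM\cdot KS^2/\sigma=K/S.$$
For $k\ge2$, let $\tau_k$ be the squared norm of the projection of $e_{i_k}$ on the span of the $k$-th blocks of the designs. The index $i_k$ is uniform and independent of $y$, so $\mathbb E\tau_k\le K/d_k$. Moreover $\nu(e_{i_k})\le\sigma^{-1}\sqrt{\tau_k/(1-\tau_k)}$. The $k$-th term therefore contributes
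$$O_{\mathbb P}\Big(\frac{SM\sqrt{d_k}+\sigma}{\sigma\sqrt{d_k}}\Big)=o_{\mathbb P}(1).$$
By the triangle inequality, $\nu(v)\to0$ in probability. Lemma 6, averaged over the conditioning, shows that the laws of $y$ under $P$ and $Q$ are within $o(1)$ in total variation. Thus $P(y\in\mathcal B)=1-o(1)$.

*Step 3: under $p_N$.* With probability $1-o(1)$, all particles have norm at most $R+1$. The functions $\mathbb E_P\varphi(y-A\theta)$ and $\mathbb E_{p_N}\varphi(y-A\theta)$ are then Lipschitz in $(A,y)$ with polynomial constants. The set of design matrices $A$ and points $y\in\mathcal B$ has a net of inverse-polynomial mesh and size $e^{\mathrm{poly}(S)}$, independent of $N$. Apply Hoeffding's inequality on this net. For a large enough polynomial $N$ and fine enough rounding, with probability $1-o(1)$,
$$\sup_{A,\ y\in\mathcal B}\big|\mathbb E_{p_N}\varphi(y-A\theta)-\mathbb E_P\varphi(y-A\theta)\big|\le\frac1{S\operatorname{vol}(\mathcal B)}.$$
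Substitute $A=A(y)$ and integrate over $\mathcal B$. It follows that $y\in\mathcal B$ with probability $1-o(1)$ under $p_N$, simultaneously for all policies.

*Step 4: the value.* Under $p_N$ we have $\mathbb Ey_k^2=O(R^2)$. Apply Gibbs' inequality with the equal mixture of the uniform law on $[-S^2\sigma,S^2\sigma]$ and $\mathcal N(0,R^2)$. This gives
$$h(y_k)\le\log(S^2\sigma)+o(1)\log R+O(1)=n+(6+o(1))\log S.$$
The value of the policy is $h(y)-\frac K2\log(2\pi e)\le\sum_kh(y_k)$. For large $S$, this is at most $Kn+7K\log S\le(K+\varepsilon)n$. ∎
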